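# Pointwise error of the free probability approximation to the density of states in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the density of states of the Anderson model on $\mathbb Z^d$ with the free convolution of its diagonal and hopping parts. We take $d$ large, hopping $(2d)^{-1/2}$, fixed noise and bounded energies. For a class of noise laws including the Gaussian, semicircular and uniform ones, we determine the error to order $1/d$ at every broadening down to $\exp(-d^{c})$. For smooth noise densities with a lower bound on their tails, we show that the broadening can be removed at a cost independent of the hopping matrix. With no broadening, the error is then bounded by a negative power of $d$ for Gaussian noise. For Student $t$ noise of finite variance it equals an explicit $1/d$ term up to $O(d^{-6/5})$.

---

Free probability gives an inexpensive approximation to the density of states (DOS) of a disordered Hamiltonian $H=A+B$. When $A$ contains the site energies and $B$ the hopping, the free convolution coincides with the coherent potential approximation (CPA) [1]. Chen *et al.* [2] found it remarkably accurate. They traced the first discrepancy to the eighth moment and estimated the error by a formal series. The same moment calculation suggests an error of order $1/d$ in $d$ dimensions [3]. Moments, however, do not control the value of a density at a given energy.

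Here we bound the error in the density itself, for large $d$, fixed noise and bounded energies. Theorem 1 shows that smooth noise with sufficiently heavy tails, Gaussian noise included, gives the DOS a modulus of continuity valid for every Hermitian $B$. Theorem 2 computes the leading error of the free convolution at a stretched-exponentially small broadening, for noise that is a regular function of a Gaussian. Theorem 3 combines the two.

***Removing the broadening from a DOS.—*** Let $A=\operatorname{diag}(h_x)$, where the $h_x$ are independent with density $p$. On the upper half-plane $\mathbb C_+$ put $m(\zeta)=\int p(h)(h-\zeta)^{-1}dh$. We use two conditions on the noise.

**(S$_\beta$)** $p$ is $C^2$, $\ |p|+|p'|+|p''|\le C/(1+h^2)$, and $p(h)\ge C^{-1}e^{-C|h|^\beta}$. Here $\beta>0$.

**(N)** $h_x=T(g_x)$ with $g_x$ standard normal, $T\in C^1$ and $|T'|\le C(1+T^2)$. Moreover $1/m$ is bounded on bounded subsets of $\mathbb C_+$.

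Gaussian, semicircular and uniform noise of any positive width satisfy (N), and Gaussian noise satisfies (S$_2$). Student $t$ noise of finite variance satisfies (N) and every (S$_\beta$).

Write $z=E+i\eta$ and $G=(H-z)^{-1}$. By Schur's formula, $G_{xx}=(h_x-\zeta_x)^{-1}$, where $\zeta_x(z)$ does not depend on $h_x$ and $\operatorname{Im}\zeta_x\ge\eta$.

**Theorem 1.** *Assume (S$_\beta$). For any Hermitian $N\times N$ matrix $B$, the function $F=N^{-1}\mathbb E\operatorname{Tr}G$ satisfies*
$$|F(E+i\eta)-F(E+i\eta')|\le C\,(\log 1/\eta)^{-1/(2\beta)}\tag{1}$$
*for all real $E$ and $0<\eta'\le\eta\le\frac12$. The constant depends only on $p$.*

The bound passes to mixtures and weak limits of these DOSs, so it covers infinite lattices and Haar-rotated hopping matrices. All these DOSs have continuous densities, and weak convergence among them implies uniform convergence of the densities.

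*Proof.* Put $\langle\varphi\rangle(z)=N^{-1}\sum_x\mathbb E\varphi(\zeta_x(z))$. Then $F=\langle m\rangle$, and $0<\operatorname{Im}F\le\pi\|p\|_\infty$. Let $q_s$ be the convolution of $p$ with the Cauchy density of width $s$. For bounded holomorphic $\varphi$ with $\varphi'(\zeta)=O((1+|\zeta|)^{-2})$, we claim that
$$|\langle\varphi\rangle'(E+is)|\le 2\|p\|_\infty\sup_h\frac{|\varphi'(h+is)|}{q_s(h)}.\tag{2}$$

Set $K(h)=\varphi'(h+is)$ and $1/r=2\sup|K|/q_s$. Since $\int K=0$, the function $q_s+tK+\overline{tK}$ is a probability density for complex $|t|<r$. Let $F_t(z)$ denote $F(z)$ computed with this density.

The function $\operatorname{Tr}G$ is bounded and holomorphic in each $h_x$ in the lower half-plane, so its integral against $\overline K$ vanishes. Thus $F_t$ is a polynomial in $t$, with positive imaginary part on $|t|<r$. The Schwarz lemma gives $|\partial_tF_t|_{t=0}\le2\pi\|p\|_\infty/r$.

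The only term of $\operatorname{Tr}G$ that depends on $h_x$ is $\zeta_x'/(h_x-\zeta_x)$. Taking residues,
$$\partial_tF_t\big|_{t=0}=\frac{2\pi i}{N}\sum_x\partial_z\,\mathbb E_{q_s}\varphi(\zeta_x(z)+is)=2\pi i\,\langle\varphi\rangle'(z+is).$$
The last equality is Lloyd's identity [4]: averaging over the Cauchy part replaces each $h_y$ by $h_y-is$. Letting $z\to E$ proves (2).

The Cauchy transform of a Lipschitz $L^2$ function is bounded. Applying this to $p$, $p'$ and $hp$ gives $|m|\le C/(1+|\zeta|)$ and $|m'|\le C$. Put $M=(\log1/\eta)^{1/(2\beta)}$, fix an integer $k\ge5+2\beta$, and choose
$$\varphi(\zeta)=m(\zeta)(1-i\zeta/M)^{-k}.$$
Then $|m-\varphi|\le C/M$ and $|\varphi'|\le C(1+|\zeta|/M)^{-k}$.

For $s\le1$ we have $q_s(h)\ge C^{-1}\big(e^{-C|h|^\beta}+s/(1+h^2)\big)$. Split the supremum in (2) at a small multiple of $(\log1/s)^{1/\beta}$. This bounds it by
$$Cs^{-1/2}+CM^ks^{-1}(\log1/s)^{-(k-2)/\beta}.$$
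The integral over $0<s<\eta$ is at most $C/M$, which proves (1). ∎

***The free convolution.—*** From now on $B$ is $J$ times the adjacency matrix of $\mathbb Z^d$, with $J=(2d)^{-1/2}$. Its DOS has variance one and tends to the standard normal law as $d\to\infty$. Put $R_\omega=(B-\omega)^{-1}$, $m_B(\omega)=(R_\omega)_{00}$, and
$$\Lambda_A(\zeta)=-\frac1{m(\zeta)}-\zeta,\qquad\Lambda_B(\omega)=-\frac1{m_B(\omega)}-\omega.$$
Both functions map $\mathbb C_+$ into itself. By the subordination theorem [5], the Stieltjes transform of the free convolution is $F_*=m(\zeta_*)=m_B(\omega_*)$. Here $\zeta_*,\omega_*$ are holomorphic self-maps of $\mathbb C_+$ satisfying
$$\omega_*=z+\Lambda_A(\zeta_*),\qquad\zeta_*=z+\Lambda_B(\omega_*).\tag{3}$$
Write $\alpha_A=\Lambda_A'(\zeta_*)$, $\alpha_B=\Lambda_B'(\omega_*)$ and $\Psi(\zeta)=z+\Lambda_B(z+\Lambda_A(\zeta))$. Fix a compact interval $I$. Constants $C$ may depend on $p$ and $I$, but not on $d$.

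**Lemma 1.** *Assume (N), and let $d$ be large, $E\in I$ and $0<\eta\le2$. Then $\zeta_*$ and $\omega_*$ lie in a fixed compact subset of $\mathbb C_+$, and $|\alpha_A\alpha_B|\le1-1/C$. They continue analytically, with uniform bounds, to a fixed neighborhood of $I$. For $\zeta$ in any fixed compact subset of $\mathbb C_+$,*
$$|\zeta-\zeta_*|\le C|\zeta-\Psi(\zeta)|.\tag{4}$$

*Proof.* Since the noise has a density, $\Lambda_A$ is not an automorphism. By the Schwarz–Pick lemma, $\Psi$ is a strict hyperbolic contraction on each hyperbolic disc, uniformly in $z$ and $d$.

For $d=\infty$, the function $m_B$ is entire. On the closed upper half-plane it has positive imaginary part and equals $-1/\omega+O(\omega^{-3})$. Hence $\Lambda_B$ is bounded there and has positive imaginary part. Now (3) and (N) show, in turn, that $\zeta_*$ is bounded, $\omega_*$ is bounded, $\operatorname{Im}\zeta_*\ge1/C$ and $\operatorname{Im}\omega_*\ge1/C$.

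As $d\to\infty$, $\Psi$ converges uniformly on compact sets. For large $d$ it therefore maps the hyperbolic unit disc about the limiting fixed point into itself, and its unique fixed point lies there. Contraction gives (4) and the bound on $\Psi'(\zeta_*)=\alpha_A\alpha_B$. The implicit function theorem gives the continuation. ∎

***The error for the Anderson Hamiltonian.—*** Let $F_d=\mathbb EG_{00}$, and let $\rho_d$ and $\rho_*$ be the exact and free densities. Define
$$W(z)=\alpha_A^2\,(\zeta_*-z)^4.\tag{5}$$

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Assume (N) and $d\ge d_0(p,I)$. For $E\in I$ and $\exp(-d^{c_0})\le\eta\le1$,*
$$\Big|F_d(z)-F_*(z)-\frac{W'(z)}{8d}\Big|\le d^{-6/5}.\tag{6}$$

**Theorem 3.** *Assume (N), (S$_\beta$) and $d\ge d_0(p,I)$. Then*
$$\sup_{E\in I}\Big|\rho_d(E)-\rho_*(E)-\frac{\operatorname{Im}W'(E)}{8\pi d}\Big|\le C\big(d^{-6/5}+d^{-c_0/(2\beta)}\big).\tag{7}$$
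*For Gaussian noise this gives $\sup_I|\rho_d-\rho_*|\le Cd^{-c_0/4}$. If $\beta<c_0/2$ and $p$ has finite variance, then $d\,(\rho_d(E)-\rho_*(E))$ converges to a nonzero limit for all $E$ outside a discrete set.*

*Proof of Theorem 3.* Take $\eta=\exp(-d^{c_0})$ in (1) and (6). By Lemma 1, $F_*$ and $W'$ change by $O(\eta)$ between $E+i\eta$ and $E$. This proves (7).

For the last assertion, the limit is $\operatorname{Im}W'(E)/8\pi$ with $W$ taken at $d=\infty$. It is real analytic on $\mathbb R$. If it vanished identically, reflection would make $W'$ entire. Since $\zeta_*-z$ is bounded and $|\Lambda_A'(\zeta)|\le C(1+|\zeta|^2)/(\operatorname{Im}\zeta)^2$, we have $|W'|\le C(1+|z|)^n|\operatorname{Im}z|^{-n}$ for some $n$. By subharmonicity of $\log|W'|$, it would then be a polynomial. This contradicts $W(iy)\sim\sigma^4y^{-8}$ as $y\to\infty$, where $\sigma^2$ is the variance of $p$. ∎

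We now prove Theorem 2. The rows of $G$ can have squared norm $1/\eta$, so direct concentration estimates fail at small $\eta$. However, convolution with a kernel of cubic symmetry is a strong contraction outside an extremely small set of momenta. This lets us propagate a bound on $G$ toward the real axis.

***Resolvent identities.—*** Put $\ell=\lceil d^{c_0}\rceil$ and $\kappa=\ell^{80}d^{-1/2}$. The letter $D$ denotes a factor $e^{k\ell}$, and $\lesssim$ hides a factor $\ell^k$. The exponents $k$ are absolute and may change between occurrences. We choose $c_0$ so small that the finitely many fixed powers of $\ell$ below are less than $d^{1/100}$. We then take $d$ so large that constants $C$ are less than $\ell$. A quantity is *negligible* if it is at most $De^{-\ell^7/4}$.

For $x\ne y$ and $a\in\ell^2(\mathbb Z^d)$, define
$$\gamma_{xy}=\frac{G_{xy}}{G_{xx}G_{yy}},\qquad Q_{xy}=|\gamma_{xy}|^2,\qquad X_x(a)=\frac{(Ga)_x}{G_{xx}},$$
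and set $\gamma_{xx}=Q_{xx}=0$. The variable $X_x(a)$ does not depend on $h_x$.

Let $G^{(x)}$ be the resolvent with site $x$ removed, and put $\psi=Ge_x/G_{xx}=e_x-G^{(x)}Be_x$. We have $|\zeta_y-z|\le1/\eta$ and $\|\psi\|_2\le1+1/\eta$. Moreover,
$$\gamma_{xy}=-(B\psi)_y-(\zeta_y-z)\psi_y\quad(y\neq x),\qquad X_y(a)=a_y-(BGa)_y-(\zeta_y-z)(Ga)_y.$$
Hence, for $\eta\ge e^{-\ell}/8$ and every realization,
$$\sum_yQ_{xy}\le D,\qquad\sum_y|X_y(a)|^2\le D\|a\|_2^2.\tag{8}$$

With $\tau_w=T'(g_w)G_{ww}^2$, differentiation in $g_w$ gives
$$\begin{aligned}\partial_w\zeta_x&=-\tau_w\gamma_{xw}^2,\\ \partial_w\gamma_{xy}&=-\tau_w\big[\gamma_{xw}\gamma_{wy}-\gamma_{xy}(G_{xx}\gamma_{xw}^2+G_{yy}\gamma_{yw}^2)\big]\quad(x\ne y),\\ \partial_wX_x&=-\tau_w\gamma_{xw}\big[X_w-G_{xx}\gamma_{xw}X_x\big].\end{aligned}\tag{9}$$

Fix a compact set $\mathcal K\subset\mathbb C_+$ containing a fixed neighborhood of all the values $\zeta_*$ in Lemma 1. Require it also to contain all possible values of $\zeta_x$ for $E\in I$ and $1\le\eta\le2$. Call $w$ *bad* if $\zeta_w\notin\mathcal K$. By (N), $|\tau_w|+|G_{ww}|$ is always at most $D$, and is at most $C$ unless $w$ is bad.

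For a translation-covariant random matrix $M$, put $\|M\|_*^2=\mathbb E\sum_x|M_{0x}|^2$. Stationarity makes this norm invariant under transposition. Multiplying $M$ on either side by a symmetric nonnegative covariant matrix with row sums at most $r$ therefore multiplies the norm by at most $r$. We identify functions on $\mathbb Z^d$ with convolution matrices. Inequalities between matrices are entrywise.

***Three tools.—*** Call a function on $\mathbb Z^d$ *cubic* if it is invariant under permutations and sign changes of the coordinates. Fourier transforms are taken with normalized measure on the torus.

**Lemma 2.** *If $f\ge0$ is cubic and $f(0)=0$, then $\|\hat f\|_n\le3n\,d^{-1/2}\|f\|_1$ for every even $n$.*

*Proof.* We may assume that $3n<\sqrt d$ and that $f$ is the uniform probability on one orbit, whose points have $s\ge1$ nonzero coordinates. Then $\|\hat f\|_n^n$ is the probability that $n$ independent samples sum to zero.

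If $s\ge n$, this is at most the inverse size of the orbit, hence at most
$$(s/2d)^s\le\max\{(n/2d)^n,2^{-d}\}\le(3n/\sqrt d)^n.$$
If $s<n$, reveal the $ns$ occupied coordinates one at a time. At least half must repeat an earlier one, and each repeat has conditional probability at most $2n^2/d$. The probability is thus at most $2^{ns}(2n^2/d)^{ns/2}\le(3n/\sqrt d)^n$. ∎

The next lemma uses the Maurey–Pisier interpolation [6].

**Lemma 3.** *Let $Z(g)$ be bounded and $C^1$, with $|\nabla Z|^2\le s+\mathcal E$, where $s\ge0$ is constant and $\mathcal E\ge0$. Then*
$$\big\|(|Z-\mathbb EZ|^2-\ell^8s)_+\big\|_{L^2}\le C\|\mathcal E\|_{L^2}+se^{-\ell^7}.$$

*Proof.* Taking conditional expectations reduces the claim to finitely many variables. Let $g'$ be an independent copy of $g$, and set $g_t=g\sin t+g'\cos t$. Then $\dot g_t$ is standard normal and independent of $g_t$, and
$$Z-\mathbb EZ=\mathbb E_{g'}\int_0^{\pi/2}\nabla Z(g_t)\cdot\dot g_t\,dt.$$
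Split $\nabla Z$ into two vectors of squared lengths at most $s$ and $\mathcal E$. By Jensen's inequality, the corresponding terms satisfy $\mathbb E e^{|Z_1|^2/Cs}\le2$ and $\|Z_2\|_{L^4}^2\le C\|\mathcal E\|_{L^2}$. (If $s=0$, then $Z_1=0$.) Now use $|Z-\mathbb EZ|^2\le2|Z_1|^2+2|Z_2|^2$. ∎

**Lemma 4.** *Let $\varphi$ be holomorphic on $\mathbb C_+$, and let $\Gamma$ be the circle with center $E+3i\eta/2$ and radius $5\eta/4$. For $(1-\ell^{-4})\eta\le s\le\eta$,*
$$|\varphi(E+is)|^2\le\ell^5\operatorname*{avg}_{\eta\le t\le2\eta}|\varphi(E+it)|^2+e^{-\ell^2/2}\operatorname*{avg}_\Gamma|\varphi|^2.\tag{10}$$

*Proof.* On the concentric disc of radius $3\eta/4$, the Taylor polynomial of degree $n=\ell^2$ approximates $\varphi$ within $C(3/5)^n\operatorname{avg}_\Gamma|\varphi|$. Legendre polynomials of degree at most $n$ are bounded by $C$ within distance $2n^{-2}$ of $[-1,1]$. Expanding in them bounds the squared modulus of the Taylor polynomial at $E+is$ by $Cn^2$ times its mean square on the segment. ∎

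***A self-improving estimate.—*** Call $\mu\ge0$ *admissible* if it is cubic, $\mu(0)=0$ and $\|\mu\|_1\le\ell^{62}$. Associate with it the profile
$$P=\ell^{-30}\sum_{r=1}^{\ell^7}\mu^{*r}.$$
Lemma 2 gives $\|\mu^{*r}\|_2\le(12\ell^{69}/\sqrt d)^r$ for $r\le2\ell^7$. Therefore
$$P*P\le\ell^{-23}P+P_{\rm tail},\qquad\|P_{\rm tail}\|_2\le e^{-\ell^7}.\tag{11}$$
The same lemma, together with $\mu\le\ell^{62}/2d$, gives
$$\|P\|_\infty\le\kappa^2,\qquad\|\hat P\|_n\le\kappa/e\quad(n\le2\ell^7).\tag{12}$$
In particular, the restriction of $\hat P$ to $\{|\hat P|>\kappa\}$ has $L^2$ norm at most $e^{-\ell^7}$. It follows that
$$\|P*f\|_2\le\kappa\|f\|_2+e^{-\ell^7}\|f\|_1.\tag{13}$$

Write $\mathcal G=\mathbb EG$.

**Proposition.** *Let $E\in I$, $e^{-\ell}/2\le\eta\le2$ and $e^{-\ell^7}\le\theta\le e^{-\ell^7/2}$. Suppose that:*

1. *$\mu$ is admissible and $\mu(x)\ge\ell^{50}|\mathcal G_{0x}|^2$ for $x\neq0$;*
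2. *$\mathbb P(0\text{ is bad})\le\theta^2$;*
3. *$Q\le\ell^5P+U_1+U_2$, where the $U_i$ are symmetric, nonnegative and covariant, $\|U_1\|_*\le\theta$, and $U_2$ has row sums at most $e^{-\ell}$.*

*Then*
$$\|(Q-P)_+\|_*\le D\theta,\qquad\mathbb P(|\zeta_0-\zeta_*|>\ell^{11}\kappa)\le D\theta^2,\qquad\|\mathcal Ge_0\|_2\le C.\tag{14}$$

*Proof. Step 1: gradients.* Let $U=(Q-\ell^5P)_+$. Decreasing the $U_i$, we may assume $U=U_1+U_2$. By (8), all three matrices have row sums at most $D$. By (9),
$$|\nabla\zeta_0|^2\le C(Q^2)_{00},\qquad|\nabla\gamma_{0x}|^2\le C(Q^2)_{0x}+CQ_{0x}\big[(Q^2)_{00}+(Q^2)_{xx}\big],$$
apart from terms involving a bad site.

Let $\chi$ be the diagonal indicator of the bad sites, so that $\|\chi\|_*\le\theta$. The omitted terms are bounded by $D(Q\chi Q)_{00}$ and by
$$D(Q\chi Q)_{0x}+DQ_{0x}\big[\chi_0+\chi_x+(Q\chi Q)_{00}+(Q\chi Q)_{xx}\big],$$
respectively. Their norms are at most $D\theta$.

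For the remaining terms use
$$(Q^2)_{xx}\le4\ell^{10}\kappa^2+D\|U_1e_x\|_2,\qquad Q^2\le\ell^{10}P*P+\ell^5(PU+UP)+U^2.$$
By (13), $\|PU\|_*=\|UP\|_*\le\kappa\|U\|_*+D\theta$. Also $\|U^2\|_*\le e^{-\ell}\|U\|_*+D\theta$. We obtain
$$\begin{aligned}|\nabla\zeta_0|^2&\le\ell^{11}\kappa^2+\mathcal E',&\|\mathcal E'\|_{L^2}&\le D\theta,\\ |\nabla\gamma_{0x}|^2&\le\ell^{11}(P*P)(x)+\ell^{16}\kappa^2P(x)+\mathcal E_{0x},\quad&\|\mathcal E\|_*&\le\ell^6\kappa\|U\|_*+D\theta.\end{aligned}\tag{15}$$
After adding $\ell^{11}P_{\rm tail}$ to $\mathcal E$, we also have $|\nabla\gamma_{0x}|^2\le\ell^{-10}P(x)+\mathcal E_{0x}$.

*Step 2: the profile.* Put $\tilde\zeta=\mathbb E\zeta_0$ and $\delta=\ell^{10}\kappa$. Lemma 3 and Chebyshev's inequality give $\mathbb P(|\zeta_0-\tilde\zeta|>\delta)\le D\theta^2$. Thus $\tilde\zeta$ is within $\delta$ of $\mathcal K$.

For $x\neq0$, the product $G_{00}G_{xx}$ is then within $C\delta$ of $(h_0-\tilde\zeta)^{-1}(h_x-\tilde\zeta)^{-1}$ in $L^2$. Since $G_{0x}=G_{00}G_{xx}\gamma_{0x}$,
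$$\big|\big(m(\tilde\zeta)^2+O(\delta)\big)\mathbb E\gamma_{0x}-\mathcal G_{0x}\big|\le C(\operatorname{Var}\gamma_{0x})^{1/2}.\tag{16}$$
Hypothesis 1 and the Gaussian Poincaré inequality now give $|\mathbb E\gamma_{0x}|^2\le C\ell^{-10}P(x)+C\,\mathbb E\mathcal E_{0x}$. Apply Lemma 3 to $\gamma_{0x}$ with $s=\ell^{-10}P(x)$, then square and sum over $x$. This yields
$$\|(Q-P)_+\|_*\le C\ell^6\kappa\|U\|_*+D\theta.$$
Since $U\le(Q-P)_+$ and these norms are finite, the first bound in (14) follows.

*Step 3: arbitrary vectors.* Put $\mathcal X(x)=\mathbb EX_0(e_x)$ and $\nu=\|\mathcal X\|_2$, so that $1\le\nu\le D$. For a deterministic unit vector $a$, let
$$b(y)=\mathbb EX_y(a)=(\mathcal X*a)(y),\qquad u(y)=\mathbb E|X_y(a)|^2.$$
The Poincaré inequality, (8), (9) and Step 2 give
$$\operatorname{Var}X_y\le C(P*u)(y)+C\kappa^2u(y)+r(y),\qquad0\le r\le\min(D\theta,u).$$
Since $\|u\|_1\le D$, the norm $\|r\|_2$ is negligible. Pair $u=|b|^2+\operatorname{Var}X$ with $P$, and use (11) to absorb the convolution. Up to negligible terms,
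$$\langle P,u\rangle\le2\langle P,|b|^2\rangle,\qquad\operatorname{Var}X_0\le C\langle P,|b|^2\rangle+C\kappa^2u(0).\tag{17}$$

The Fourier transform of $|b|^2$ has $L^1$ norm at most $\|\hat b\|_1^2\le\nu^2$ and supremum at most $D$. Splitting at $|\hat P|=\kappa$ gives $\langle P,|b|^2\rangle\le2\kappa\nu^2$. Since $|b(0)|\le\nu$, we conclude that $u(0)\le2\nu^2$ for every unit vector $a$.

*Step 4: self-consistency.* Take expectations in $((H-z)Ga)_0=a_0$, integrating first over $h_0$. Then replace $a$ by $R_\omega a$ and use that $\mathcal G$ commutes with $B$. For any $\omega\in\mathbb C_+$ this gives
$$(\mathcal Ga)_0=(R_\omega a)_0-\mathbb E\big[Y(\zeta_0)X_0(R_\omega a)\big],\qquad Y(\zeta)=m(\zeta)\big(\omega-z-\Lambda_A(\zeta)\big).\tag{18}$$

Choose $\omega=z+\Lambda_A(\tilde\zeta)$. Then $\|R_\omega\|\le C$ and $\|Y(\zeta_0)\|_{L^2}\le C\delta$. We also have $(\mathcal Ga)_0=\mathbb E[m(\zeta_0)X_0(a)]$. Taking suprema over unit vectors $a$, Step 3 gives
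$$\|(\mathcal G-R_\omega)e_0\|_2+\|\mathcal Ge_0-m(\tilde\zeta)\mathcal X\|_2\le C\delta\nu.$$
Hence $\nu\le C+C\delta\nu$, so $\nu\le C$. The entries at the origin now show that
$$\Psi(\tilde\zeta)-\tilde\zeta=1/m(\tilde\zeta)-1/m_B(\omega)=O(\delta).$$
By (4), $|\tilde\zeta-\zeta_*|\le C\delta$. This completes (14). With $R=R_{\omega_*}$, it also gives
$$\|(\mathcal G-R)e_0\|_2+\|F_*\mathcal X-Re_0\|_2\lesssim d^{-1/2}.\tag{19}$$
∎

***Descent toward the real axis.—*** Fix $E\in I$. Put $\eta_j=(1-\ell^{-4})^j$, $I_0=[1,2]$ and $I_j=[\eta_j,\eta_{j-1}]$. We stop at the first $j$ with $\eta_j\le e^{-\ell}$, so $j\le\ell^5$. Let $S$ be the uniform probability on the neighbors of $0$. For $x\ne0$ set
$$\mu_j(x)=\ell^{50}\Big[S(x)+\sum_{k\le j}\sup_{s\in I_k}|\mathcal G_{0x}(E+is)|^2\Big].$$
The corresponding profiles $P_j$ increase with $j$. Put $\theta_j=e^{k_1\ell j-\ell^7}$, with $k_1$ a large absolute constant. For large $d$ we have $\theta_j\le e^{-\ell^7/2}$ throughout.

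We show by induction that the Proposition applies on $I_j$ with $\mu_j$ and $\theta_j$. We also show that each supremum in $\mu_j$ has sum over $x$ at most $\ell^6$, which ensures admissibility.

*The initial interval.* On $I_0$ no site is bad. The bound on the supremum follows from $\|Ge_0\|_2\le1/\eta$ and the mean value inequality.

For hypothesis 3 we use a Combes–Thomas weight [7]. Given $x\neq0$, put $r=\min(|x|_1,\ell^7)$, and choose $x'$ with $|x'|_1=r$ and $|x'_k|\le|x_k|$ for all $k$. Conjugate $H$ by the function
$$y\mapsto t^{\sum_k\min(|y_k|,|x_k'|)},\qquad t=(4J\ell^7)^{-1}.$$
At most $\ell^7$ directions are affected, so $H$ changes by at most $1/2$ in norm. Hence $|G_{0x}|\le2t^{-r}$ for all site energies.

Since $\gamma_{0x}=X_x(e_0)(h_0-\zeta_0)$, changing $h_x$ changes $|\gamma_{0x}|$ by a factor of at most $3$. The same holds for $h_0$. Setting both to zero gives $Q_{0x}\le C(16\ell^{14}J^2)^r$. If $|x|_1\le\ell^7$, this is at most $P_0(x)$, because $S^{*r}(x)\ge J^{2r}$. By (8), the remaining entries form a matrix $U_1$ with $\|U_1\|_*\le e^{-\ell^7}$. Take $U_2=0$.

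*The inductive step.* The conclusions (14) hold on $[\eta_{j-1},2]$ with $P_{j-1}$ and $\theta_{j-1}$. Apply (10) with $\eta=\eta_{j-1}$ three times.

- For $\varphi=\mathcal G_{0x}$, summation over $x$ bounds the new supremum by $C\ell^5\le\ell^6$. This gives hypothesis 1.
- For $\varphi=\zeta_0-\zeta_*$, the right side of (10) is at most $o(1)$ plus $D$ times the fraction of $t\in[\eta,2\eta]$ at which $|\varphi|>\ell^{11}\kappa$. Markov's inequality gives $\mathbb P(0\text{ is bad})\le D\theta_{j-1}^2$.
- For $\varphi=\gamma_{xy}$, we obtain hypothesis 3 with $U_1=\ell^5\operatorname{avg}_t(Q-P_{j-1})_+$ and $U_2=e^{-\ell^2/2}\operatorname{avg}_\Gamma Q$. Indeed $\|U_1\|_*\le D\theta_{j-1}$, and (8) bounds the row sums of $U_2$.

The choice of $k_1$ closes the induction. Thus (14)–(19) hold for all $e^{-\ell}\le\eta\le1$, with $D\theta$ and $\|\mathcal E\|_*$ negligible.

***The leading correction.—*** In this section $O(\cdot)$ may hide fixed powers of $\ell$, and $y$ denotes a neighbor of $0$. Put
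$$F=F_*,\qquad v=\zeta_*-z,\qquad\Delta=\zeta_0-\zeta_*,\qquad\gamma_*=-Jv/F.$$
Take $a=Re_0$ in the definitions of $X$, $b$ and $u$. By (12) and (14), the variables $\Delta$, $\zeta_y-\zeta_*$ and $\gamma_{0y}$ are all $O(d^{-1/2})$ outside a negligible event.

*Entries near the origin.* A cubic function of $\ell^2$ norm $O(d^{-1/2})$ is $O(1/d)$ away from the origin. This applies to the differences in (19).

The equation $(B-\omega)R_\omega=1$ gives $(R_\omega)_{0y}=-Jm_B(\omega)\Lambda_B(\omega)$, so $R_{0y}=F^2\gamma_*$. The weight argument above, with $r=2$ and $t=1/(CJ)$, gives $|R_{0x}|\le C/d$ for $|x|_1\ge2$. By (12),
$$\|P*P\|_2\le\kappa^2,\qquad(P*P)(y)=(S*P*P)(0)\le\kappa^3.$$
Combining these facts with (15), (16) and Lemma 3 with $s=0$, we get
$$\|\gamma_{0y}-\gamma_*\|_{L^2}\lesssim d^{-3/4},\qquad\sum_{|x|_1\ge2}\mathbb E|\gamma_{0x}|^4\lesssim d^{-2}.\tag{20}$$

Since $b=R\mathcal X$ has bounded $\ell^2$ norm, $\langle P,|b|^2\rangle\lesssim1/d$. From (17) and $P\ge S$ we deduce
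$$\operatorname{Var}X_0+\mathbb E|X_y|^2\lesssim1/d.\tag{21}$$
By (19), the cubic function $b-R^2e_0/F$ has $\ell^2$ norm $O(d^{-1/2})$. Using $R_\omega^2=\partial_\omega R_\omega$ and $m_B'(\omega_*)=F^2(1+\alpha_B)$, we find
$$b(0)=F(1+\alpha_B)+O(d^{-1/2}),\qquad b(y)-\gamma_*Fb(0)=-J\alpha_B+O(1/d).\tag{22}$$

*Fluctuations.* Let $\xi_y=(h_y-\zeta_*)^{-1}-F$. These variables are independent, bounded and centered, with $\mathbb E\xi_y^2=F^2\alpha_A$. By (9), (20) and the Poincaré inequality,
$$\Big\|\Delta-\mathbb E\Delta-\gamma_*^2\sum_y\xi_y\Big\|_{L^2}\lesssim d^{-3/4}.\tag{23}$$
Consequently
$$V_1:=\mathbb E(\Delta-\mathbb E\Delta)^2=J^2v^4\alpha_A/F^2+O(d^{-5/4}).\tag{24}$$

Gaussian integration by parts gives $\mathbb E[\xi_yZ]=\mathbb E[\Xi_y\,\partial_yZ]$, where
$$\Xi_y=e^{g_y^2/2}\int_{g_y}^\infty\xi_y(t)\,e^{-t^2/2}dt$$
is bounded. By (9), (20) and (21), $\partial_yX_0$ is within $O(d^{-5/4})$ in $L^1$ of
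$$(\partial_y\xi_y)\,\gamma_*\Big[X_y-\frac{\gamma_*b(0)}{h_0-\zeta_*}\Big].$$
The bracket does not depend on $g_y$, and its mean is given by (22). Hence $\mathbb E[\xi_yX_0]=-J\gamma_*F^2\alpha_A\alpha_B+O(d^{-5/4})$. Together with (21) and (23), this yields
$$V_2:=\mathbb E[(\Delta-\mathbb E\Delta)X_0]=J^2v^3\alpha_A\alpha_B/F+O(d^{-5/4}).\tag{25}$$

*Solving for the error.* Equation (18), with $\omega=\omega_*$ and the vector $e_0$, reads
$$F_d-F=\mathbb Em(\zeta_0)-F=-\mathbb E[Y(\zeta_0)X_0].$$
At $\zeta_*$ we have $Y=0$ and
$$\begin{aligned}m'&=F^2(1+\alpha_A),&m''&=2F^3(1+\alpha_A)^2+F^2\Lambda_A'',\\ Y'&=-F\alpha_A,&Y''&=-2m'\alpha_A-F\Lambda_A''.\end{aligned}$$
Taylor expansion gives
$$\big(m'+Y'b(0)\big)\mathbb E\Delta+\tfrac12\big(m''+Y''b(0)\big)\mathbb E\Delta^2+Y'V_2=O(d^{-3/2}).$$
The first coefficient is $F^2(1-\alpha_A\alpha_B)+O(d^{-1/2})$, which is bounded away from zero by Lemma 1. Thus $\mathbb E\Delta=O(1/d)$ and $\mathbb E\Delta^2=V_1+O(d^{-2})$.

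Solve for $\mathbb E\Delta$ and substitute into $F_d-F=m'\mathbb E\Delta+\frac12m''V_1+O(d^{-3/2})$. The result is
$$F_d-F=\frac{\frac12F^2\Lambda_A''(1+\alpha_B)V_1+F\alpha_A(1+\alpha_A)V_2}{1-\alpha_A\alpha_B}+O(d^{-3/2}).$$
Differentiating (3) gives
$$\zeta_*'=\frac{1+\alpha_B}{1-\alpha_A\alpha_B},\qquad v'=\frac{\alpha_B(1+\alpha_A)}{1-\alpha_A\alpha_B}.$$
Inserting (24) and (25), we arrive at
$$F_d-F=\frac{J^2}{4}\big(2\alpha_A\Lambda_A''\zeta_*'v^4+4\alpha_A^2v^3v'\big)+O(d^{-5/4})=\frac{W'}{8d}+O(d^{-5/4}).$$
The hidden power of $\ell$ is less than $d^{1/100}$. This proves Theorem 2. ∎

***Comparison with other approximations.—*** For centered noise of variance $\sigma^2$, the correction $W'/8d$ behaves as $-\sigma^4/(dz^9)$ for large imaginary $z$. This corresponds to the excess $\sigma^4/d$ in the eighth moment coming from the words $(AB)^4$ and $(BA)^4$, the discrepancy identified in [2,3].

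The function $W$ represents repeated scattering between two neighboring sites. Such pair corrections, and the exactness of the CPA at infinite coordination number, are familiar from diagrammatic theory [8,9]. Theorems 2 and 3 supply a bound on the remainder near and on the real axis.

Wegner's estimate [10] bounds the DOS independently of $B$, and Theorem 1 adds a modulus of continuity with the same independence. Earlier regularity theorems on general lattices use strong disorder [11], localization [12] or Cauchy noise [4,13]. Equicontinuity of the *integrated* DOS is studied in [14].

Black, Drogin and Hernández [15] controlled the Anderson resolvent through Gaussian concentration and fourth powers of its entries. Our gradient estimates start from that idea. Their local law and the later one in [16] concern weak disorder in fixed dimension. In the present regime, scattering at a single site is of order one, and we know of no earlier pointwise error bound for non-Cauchy noise of the kinds treated here.

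In conclusion, under (N) and (S$_\beta$), the free convolution approximates the unbroadened DOS on bounded energy intervals with an error polynomially small in $d$. For sufficiently heavy tails, its leading error is $\operatorname{Im}W'(E)/8\pi d$. For Gaussian, semicircular and uniform noise, we have identified this term down to broadening $\exp(-d^{c_0})$, but not at zero broadening. Our constants depend on the noise strength, and Theorems 2 and 3 do not apply in low dimensions.

---

[1] P. Neu and R. Speicher, J. Stat. Phys. **80**, 1279 (1995).

[2] J. Chen *et al.*, Phys. Rev. Lett. **109**, 036403 (2012); arXiv:1202.5839.

[3] M. Welborn, J. Chen and T. Van Voorhis, arXiv:1305.3968.

[4] P. Lloyd, J. Phys. C **2**, 1717 (1969).

[5] S. T. Belinschi and H. Bercovici, J. Anal. Math. **101**, 357 (2007).

[6] G. Pisier, in *Probability and Analysis*, Lecture Notes in Mathematics **1206** (Springer, 1986), p. 167.

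[7] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[8] L. Schwartz and E. Siggia, Phys. Rev. B **5**, 383 (1972).

[9] R. Vlaming and D. Vollhardt, Phys. Rev. B **45**, 4637 (1992).

[10] F. Wegner, Z. Phys. B **44**, 9 (1981).

[11] F. Constantinescu, J. Fröhlich and T. Spencer, J. Stat. Phys. **34**, 571 (1984).

[12] D. R. Dolai, M. Krishna and A. Mallick, arXiv:1904.11854.

[13] W. Kirsch and M. Krishna, arXiv:2006.15840.

[14] J. Fischer and D. Hasler, arXiv:2611.25077.

[15] A. Black, R. Drogin and F. Hernández, arXiv:2506.06468.

[16] *Delocalization and Bulk Universality for Finite-Volume Anderson Models at Weak Disorder*, arXiv:2612.36895.
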